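# The Rate at Which the Regularized Path Reaches the Maximum Margin Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset, Zhu and Hastie proved that, on separable data, the $l_p$-constrained minimizers of the exponential and logistic losses converge in direction to $l_p$-margin maximizers as the bound $c$ grows. We determine the speed of this convergence for every $1\le p\le\infty$ and every positive convex loss that vanishes at infinity. The upper bounds hold on all separable data sets, and matching lower bounds hold for each loss separately. One consequence is that the known sufficient condition for such a loss to maximize the margin is also necessary. For the exponential and logistic losses with $1<p<\infty$ we go further, and expand the unnormalized path in $c,\log c,\log\log c,\dots$ with finitely many terms and an error tending to zero. In particular, the directional error is $O(1/c)$ unless some observation on the margin has no positive dual multiplier, in which case it has exact order $(\log c)/c$.

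**Keywords:** regularized optimization, margin maximization, boosting, logistic regression, convergence rates

## 1. Introduction and Outline

Boosting and logistic regression both fit an additive model $F(\mathbf x)=h(\mathbf x)'\beta$ over a dictionary $h=(h_1,\dots,h_J)'$. Given data $\{\mathbf x_i,y_i\}_{i=1}^n$ with $y_i=\pm1$, put $a_i=y_ih(\mathbf x_i)$, and let $A$ be the matrix with rows $a_i'$. The regularized path of a loss $C$ is

$$\hat\beta(c)\in\arg\min_{\|\beta\|_p\le c}\ \sum_i C(a_i'\beta),\qquad c>0. \tag{1}$$

When there are several minimizers, any one may be chosen. We assume throughout that the data are separable:

$$\gamma=\max_{\|\beta\|_p\le1}\min_i a_i'\beta>0 .$$

Theorem 3 of Rosset et al. (2004a) concerns the losses $C_e(z)=e^{-z}$ and $C_l(z)=\log(1+e^{-z})$. It states that every limit point of $\hat\beta(c)/c$ has margin $\gamma$. If the margin maximizer $u$ is unique, this reads $\hat\beta(c)=cu+o(c)$. Their comparison of loss values also bounds the margin deficit by $O(1/c)$. For $1<p<\infty$, uniform convexity converts that into a directional error of $O(c^{-1/\max(2,p)})$.

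We improve the theorem in two ways. First, we attach to each convex loss two functions $\sigma$ and $\rho$ that measure the decay of its tail. Theorem 2 shows that the worst-case directional error has order $\sigma(\gamma c)$ for $p\in\{1,\infty\}$ and order $\rho(\gamma c)$ for $1<p<\infty$, with constants that do not depend on the loss. For $C_e$ and $C_l$ these orders are $1/c$ and $(\log c)/c$. Thus the flatness of the $l_p$ ball for large $p$ does not affect the order of convergence.

Second, for these two losses and $1<p<\infty$, Theorem 6 replaces the $o(c)$ term by a finite expansion, valid on every separable data set:

$$\hat\beta(c)=cu+z_1\log c+z_2\log\log c+\dots+z_M\underbrace{\log\cdots\log}_{M}c+z_\infty+o(1). \tag{2}$$

Proposition 8 identifies the leading correction to $cu$.

Sections 2 and 3 prepare the tools, Sections 4 and 5 contain the two theorems, and Section 6 gives examples.

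### 1.1 Related Work

Rosset et al. (2004b) extended margin maximization to losses satisfying a tail condition, and conjectured that the condition is necessary for convex losses that vanish at infinity. For $p=2$, Ji et al. (2020) showed that polynomial tails can give poor margins, and that the direction of the path need not converge.

The tie-breaking among margin maximizers described by Rosset et al. (2004a, Appendix B.2) was developed by Nacson et al. (2019) and Abernethy et al. (2024). For $C_e$, the latter bound the deficit of the two smallest margins by $O((\log n)/c)$ and show that the others admit no data-independent rate. In linear programming, Cominetti and San Martín (1994) showed that the exponential penalty path is asymptotically a straight line, and Auslender et al. (1997) studied limits for general penalties. We therefore do not claim the order $1/c$ for $C_e$ with $p\in\{1,\infty\}$ as new.

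The closest precedent for (2) is the work of Soudry et al. (2018) on Euclidean gradient descent. They found the distinction between degenerate and nondegenerate data, and described the unbounded part of the iterates by iterated logarithms. Evron et al. (2023) and Wu et al. (2025) give related estimates for $l_2$-regularized solutions. The case $p=2$ of (2) is a counterpart of these results. Our contribution is the treatment of all $p$, where orthogonal projections are unavailable, and of all convex losses in Theorem 2. For $p\ne2$, Sun et al. (2023) connect mirror descent to the limiting direction of (1), but we know of no earlier sharp rate for the path when $p\notin\{1,2,\infty\}$.

We borrow two tools. Decomposition into elementary vectors is due to Rockafellar (1969), and such decompositions are a standard route to proximity bounds (Hochbaum and Shanthikumar, 1990; Ekbatani et al., 2021). O-minimality was used to study directional convergence by Ji and Telgarsky (2020).

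## 2. Loss Functions

Call $C:\mathbb R\to(0,\infty)$ *admissible* if it is convex and $C(z)\to0$ as $z\to\infty$. We do not assume differentiability. Write $-\partial C(z)=[w(z),W(z)]$. The weights $w$ and $W$ are positive and non-increasing, they agree almost everywhere, and $W(z)\le w(s)$ whenever $z>s$.

For $t>0$ define

$$\begin{aligned}\sigma(t)&=\inf\{\varepsilon\in(0,1]:\ C((1+\varepsilon)s)\le \tfrac12C(s)\ \text{ for all }s\ge t\},\\ \rho(t)&=\inf\{\varepsilon\in(0,1]:\ C((1+\varepsilon)s)\le \varepsilon\, C(s)\ \text{ for all }s\ge t\},\end{aligned} \tag{3}$$

with $\inf\emptyset=1$. By continuity both are positive, and an infimum below 1 is attained. Also $\sigma\le2\rho$, since $\sigma\le\rho$ when $\rho\le1/2$. Typical orders of magnitude as $t\to\infty$ are as follows.

| Tail of $C(z)$ | $\sigma(t)$ | $\rho(t)$ |
|---|---|---|
| $C_e$ or $C_l$ | $1/t$ | $(\log t)/t$ |
| $\exp(-z^k)$ | $t^{-k}$ | $t^{-k}\log t$ |
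| $\exp(-\log^2z)$ | $1/\log t$ | $(\log\log t)/\log t$ |
| $z^{-k}$ | $1$ | $1$ |

The next proposition passes between decay of the loss and decay of the weights.

**Proposition 1** *Let $C$ be admissible and $t>0$.*

*(a) Suppose $\varepsilon>0$, $\eta\le1/2$, and $C((1+\varepsilon)s)\le\eta C(s)$ for all $s\ge t$. Then for all $s\ge t$ and integers $k\ge0$,*
$$C(s)\le2\varepsilon s\,w(s),\qquad W((1+\varepsilon)^{k+1}s)\le2\eta^kw(s).$$

*(b) Suppose $0<\delta\le1/3$ and $w((1+\delta)s)\le\eta W((1-\delta)s)$ for all $s\ge t$. Then $C((1+3\delta)s)\le2\eta C(s)$ for all $s\ge t$.*

**Proof** (a) Put $s_k=(1+\varepsilon)^ks$. Convexity gives $\varepsilon s\,w(s)\ge C(s)-C(s_1)\ge C(s)/2$. It also gives $\varepsilon s\,W(s_{k+1})\le C(s_k)-C(s_{k+1})\le\eta^kC(s)$.

(b) Since $(1+\delta)/(1-\delta)\le1+3\delta\le2$, we have $w((1+3\delta)z)\le\eta W(z)$ for $z\ge t$. Integrate over $z\in[s,\infty)$. ∎

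In particular, if $\sigma(t)<1$, then

$$W(z)\le8\,(s/z)^{(\log2)/\sigma(t)}\,w(s)\qquad\text{for } z>s\ge t. \tag{4}$$

To see this, use (a) with $\eta=1/2$ and $k=\lfloor\log(z/s)/\sigma(t)\rfloor-1$. If this $k$ is negative, use $W(z)\le w(s)$ instead.

## 3. $l_p$ Margins and Circuits

From here on, $K$ denotes a positive constant that depends only on $A$ and $p$. Its value may change between occurrences.

### 3.1 The Limiting Separator

Sort the margins $a_i'\beta$ in increasing order, and let $U$ be the set of points of the unit $l_p$ ball at which the sorted vector is lexicographically largest. This is a nonempty compact set of margin maximizers. We measure the error of the path by

$$D(c)=\min_{u\in U}\|\hat\beta(c)/c-u\|_\infty,\qquad \bar D(c)=\sup_{\tilde c\ge c}D(\tilde c).$$

Both quantities are at most 2.

For the rest of this subsection let $1<p<\infty$. Strict convexity of the ball makes the margin maximizer $u$ unique. Let $\varphi(z)=\mathrm{sign}(z)|z|^{p-1}$, applied to vectors coordinatewise, and let $S=\{i:a_i'u=\gamma\}$. The optimality conditions for $u$ provide multipliers $\alpha$ with

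$$\varphi(u)=\sum_{i\in S}\alpha_ia_i,\qquad\alpha_i\ge0. \tag{5}$$

Let $S_+$ be the set of $i$ such that $\alpha_i>0$ in some solution of (5). By averaging solutions, we fix one whose support is all of $S_+$. The data are *nondegenerate* if $S_+=S$, and *degenerate* otherwise.

If $i_0\in S\setminus S_+$, the maximum of $\alpha_{i_0}$ subject to (5) is zero. Linear programming duality then gives a vector $v$ with

$$\varphi(u)'v=0,\qquad a_i'v\ge0\ \ (i\in S),\qquad a_{i_0}'v\ge1. \tag{6}$$

Now let $b=\hat\beta(c)$. Moving in direction $u$ always lowers the loss, so $\|b\|_p=c$, and hence $b$ is unique. Its optimality conditions give weights $w_i\in[w(a_i'b),W(a_i'b)]$ and $\lambda>0$ such that

$$\varphi(b/c)=\sum_i\mu_ia_i,\qquad\mu_i=w_i/\lambda,\qquad\gamma\sum_iw_i\le\lambda\le K\sum_iw_i. \tag{7}$$

The lower bound on $\lambda$ follows by taking the inner product with $u$ and using Hölder's inequality. The upper bound follows by taking the inner product with $b/c$.

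Finally, set $\theta_1=\min(1,p-1)$, $\theta_2=\max(1,p-1)$ and $\nu=\min(p-1,2^{2-p})$. We will use the elementary inequalities

$$\nu|z-\tilde z|^{\theta_2}\le|\varphi(z)-\varphi(\tilde z)|\le2p|z-\tilde z|^{\theta_1},\qquad z,\tilde z\in[-1,1]. \tag{8}$$

### 3.2 Circuits

A nonzero vector in a linear subspace is *elementary* if its support is minimal under inclusion. Up to scaling there are finitely many such vectors, so the ratios between their nonzero entries are bounded. One vector *conforms* to another if each of its entries lies between zero and the corresponding entry of the other. Every vector in a subspace is a sum of elementary vectors that conform to it (Rockafellar, 1969). By Carathéodory's theorem, the number of terms need not exceed the dimension of the subspace.

For $1<p<\infty$ let $B$ be the identity matrix. For $p=1$ let the rows of $B$ be all sign vectors, and for $p=\infty$ let them be the signed coordinate vectors. In the last two cases $\|\beta\|_p=\max_k(B\beta)_k$.

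Call $v\in\mathbb R^J$ a *circuit* if $(Bv,Av)$ is elementary in the subspace $\{(B\beta,A\beta):\beta\in\mathbb R^J\}$. Its *size* $r$ is the smallest modulus of a nonzero entry of $(Bv,Av)$. Let $\kappa$ be the least number such that, for every circuit, all entries of $(Bv,Av)$ have modulus at most $\kappa r$. This is the circuit imbalance of the subspace (Ekbatani et al., 2021). In all cases $\|v\|_\infty\le\kappa r$.

We say that a circuit $v$ conforms to $d$ if $(Bv,Av)$ conforms to $(Bd,Ad)$. Every $d\in\mathbb R^J$ is a sum of at most $J$ circuits that conform to it.

## 4. Convergence Rates of $l_p$-Constrained Solutions

**Theorem 2** *Let $1\le p\le\infty$. The following hold for every admissible loss, with constants $K$ that do not depend on the loss.*

*(a) On every separable data set, $D(c)\le K\rho(\gamma c)$ for all $c>0$.*

*(b) If $p\in\{1,\infty\}$, or if $1<p<\infty$ and the data are nondegenerate, then $D(c)\le K\sigma(\gamma c)$ for all $c>0$.*

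*(c) There is a data set as in (b), independent of the loss and with a unique margin maximizer, on which $\bar D(c)\ge\sigma(\gamma c)/K$ for all $c>0$.*

*(d) Let $1<p<\infty$ and let the data be degenerate. If $\rho(t)\to0$, then $\bar D(c)\ge\rho(\gamma c)/K$ for all large $c$. If $S=\{1,\dots,n\}$, this bound holds for every admissible loss and all $c>0$.*

Since $\sigma$ and $\rho$ are non-increasing, (a) and (b) also bound $\bar D$, so the upper and lower bounds match. The rows $(1,0)$ and $(1,1)$ form a degenerate data set with $S=\{1,2\}$.

**Proof** Fix $u\in U$ and write $t=\gamma c$, $b=\hat\beta(c)$ and $d=b-cu$. Let $g=t-\min_ia_i'b\ge0$ be the margin deficit. Comparing the losses of $b$ and $cu$ gives $C(t)+g\,w(t)\le C(t-g)\le nC(t)$. By Proposition 1(a),

$$g\le2n\,\sigma(t)\,t\qquad\text{if }\sigma(t)<1. \tag{9}$$

For $1<p<\infty$, Hölder's inequality gives $\sum_i\alpha_ia_i'd=\varphi(u)'b-c\le0$. Since $a_i'd\ge-g$ for every $i\in S$, it follows that

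$$|a_i'd|\le Kg\qquad(i\in S_+). \tag{10}$$

We split $d$ into conforming circuits and bound them one at a time. The advantage is that a large circuit moves every margin it affects by a large amount, and an observation whose margin has risen that far carries little weight.

**Lemma 3** *Let $v$ be a circuit of size $r$ that conforms to $d$.*

*(i) If $p\in\{1,\infty\}$ and $Av\ne0$, then $w(s)\le n\kappa\,W(s+r)$ for some $s\in[t,Kc]$.*

*(ii) If $1<p<\infty$ and $r>g$, then*
$$\nu\left(\frac rc\right)^{\theta_2}\le\frac{\kappa}{\gamma}\sum_{i:\,a_i'v>0}\frac{W(c\,a_i'u+r)}{w(t)}.$$

We prove the lemma after the theorem. Because $D\le2$, in (a) and (b) we may assume that $\rho(t)$ or $\sigma(t)$, respectively, is at most $1/2$.

*Upper bounds for $p\in\{1,\infty\}$.* Add to $cu$ those circuits in the decomposition of $d$ that have $Av=0$. The margins do not change, and conformity keeps the point in the ball of radius $c$. The resulting point therefore lies in $cU$. For each remaining circuit, Lemma 3(i) and (4) give
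$$\log(1+r/s)\le\sigma(t)\log_2(8n\kappa).$$
Hence $r\le K\sigma(t)c$. Summing over the circuits proves (b), and (a) follows from $\sigma\le2\rho$.

*Part (a) for $1<p<\infty$.* Put $\varepsilon=\rho(t)$ and $k=\lceil\theta_2\rceil$. Then $\sigma(t)\le\varepsilon$, so $g\le2n\varepsilon t$ by (9). Consider a circuit with $r>\max(2n,2^{k+1})\varepsilon t$. It satisfies $r>g$ and $t+r\ge(1+\varepsilon)^{k+1}t$. Lemma 3(ii) and Proposition 1(a), with $\eta=\varepsilon$, give
$$\nu(r/c)^{\theta_2}\le2n\kappa\,\varepsilon^{\theta_2}/\gamma.$$
So every circuit in the decomposition has $r\le K\varepsilon c$, which proves (a).

*Part (b) for $1<p<\infty$.* Put $\varepsilon=\sigma(t)$, and fix $\delta>0$ such that $a_i'u\ge(1+\delta)\gamma$ for all $i\notin S$. Consider a circuit whose size exceeds both $g$ and the bound in (10). Since $S=S_+$, conformity forces $a_i'v=0$ for all $i\in S$. Lemma 3(ii) and (4) now give
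$$(r/c)^{\theta_2}\le K(1+\delta)^{-(\log2)/\varepsilon}\le K\varepsilon^{\theta_2}.$$
All other circuits have $r\le Kg\le K\varepsilon c$. This proves (b).

*Setup for the lower bounds.* In both (c) and (d) the margin maximizer $u$ is unique. Let $E>0$ be any upper bound on $\bar D(c)$. Since $\sigma,\rho\le1$, we may assume that $E$ is smaller than any convenient constant depending on $A$ and $p$. Take any $\tilde c\ge c$, and now write $s=\gamma\tilde c$ and $b=\hat\beta(\tilde c)$. With $\delta=KE\le1/3$, all margins of $b$ are at least $(1-\delta)s$, and those with $a_i'u=\gamma$ are at most $(1+\delta)s$. As $\tilde c$ varies, $s$ covers $[t,\infty)$.

*Part (c).* For $p<\infty$, take the row $(1,0)$ once and the row $(0,1)$ eight times. The unique margin maximizer is $2^{-1/p}(1,1)$, and the data are nondegenerate when $p>1$. For small $E$, both coordinates of $b$ are positive and optimality gives
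$$\sum_{i=2}^9w_i=(b_2/b_1)^{p-1}w_1\le2w_1,$$
also when $p=1$. Hence $w((1+\delta)s)\le\frac14W((1-\delta)s)$ for all $s\ge t$. Proposition 1(b) yields $\sigma(t)\le3\delta\le KE$. For $p=\infty$, use the rows $(1,1)/2$ and $(1,-1)/2$ with the same multiplicities. This problem is isometric to the one for $p=1$.

*Part (d).* Take $i_0$ and $v$ as in (6). By (7) and (8),
$$\mu_{i_0}-K\sum_{i\notin S}\mu_i\le(\varphi(b/\tilde c)-\varphi(u))'v\le KE^{\theta_1}.$$
The sum on the left is empty if $S=\{1,\dots,n\}$. If instead $\rho\to0$, then $b/\tilde c\to u$ by (a), and (4) shows that $\mu_i/\mu_{i_0}\to0$ for $i\notin S$. In either case $\mu_{i_0}\le KE^{\theta_1}$ in the stated range of $c$. The upper bound on $\lambda$ in (7) then gives
$$w((1+\delta)s)\le K\delta^{\theta_1}W((1-\delta)s)\qquad(s\ge t).$$
Apply Proposition 1(b) and iterate its conclusion $k=\lceil1/\theta_1\rceil$ times. We obtain $C((1+3\delta)^ks)\le K\delta\,C(s)$ for all $s\ge t$. Therefore $\rho(t)\le K\delta\le KE$. ∎

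**Proof of Lemma 3** (i) For $0\le\tau\le1$, the entries of $B(cu+\tau v)$ and $B(b-\tau v)$ lie between those of $cBu$ and $Bb$. Both points are therefore feasible in (1).

Let $s=\min\{c\,a_i'u:a_i'v\ne0\}$, so that $t\le s\le Kc$. Some index $i_0$ attaining this minimum has $a_{i_0}'v<0$. Otherwise a small step from $cu$ along $v$ would preserve all margins below $s$, create no new ones below $s$, and reduce the number equal to $s$. That would contradict $u\in U$.

By conformity, $a_{i_0}'b\le s-r$, and $a_i'b\ge s+r$ whenever $a_i'v>0$. The one-sided derivative of the loss at $b$ in direction $-v$ is nonnegative, so
$$r\,w(s)\le\sum_{a_i'v<0}w(a_i'b)\,|a_i'v|\le\sum_{a_i'v>0}W(a_i'b)\,a_i'v\le n\kappa r\,W(s+r).$$

(ii) If $i\in S$ had $a_i'v<0$, then $a_i'd\le-r<-g$, which is impossible. Thus $\varphi(u)'v\ge0$ by (5), and (7) gives
$$\sum_j(\varphi(b_j/c)-\varphi(u_j))\,v_j\le\sum_i\mu_i\,a_i'v\le\kappa r\sum_{a_i'v>0}\mu_i.$$
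By conformity, every term on the left is nonnegative. Some $j$ has $|d_j|\ge|v_j|\ge r$, and by (8) its term is at least $r\nu(r/c)^{\theta_2}$. On the right, $a_i'v>0$ implies $w_i\le W(c\,a_i'u+r)$. Finally $\lambda\ge\gamma w(t)$, because some margin of $b$ is at most $t$. ∎

### 4.1 Implications of Theorem 2

#### 4.1.1 Margin-Maximizing Losses

**Corollary 4** *Fix $1\le p\le\infty$ and an admissible loss. All limit points of $\hat\beta(c)/c$ maximize the margin, on every separable data set, if and only if*

$$\lim_{t\to\infty}\frac{C((1+\varepsilon)t)}{C(t)}=0\qquad\text{for every }\varepsilon>0. \tag{11}$$

**Proof** Condition (11) implies $\sigma(t)\to0$, and the converse follows by iterating the inequality that defines $\sigma$. Similarly, (11) implies $\rho(t)\to0$. Sufficiency now follows from Theorem 2(a), and necessity from Theorem 2(c). ∎

For positive losses, (11) is the sufficient condition of Rosset et al. (2004b), so the corollary proves its necessity. They use the penalized form of (1), which by convexity has the same nonzero solutions. A convex loss that first reaches zero at a positive point, such as the hinge loss, satisfies their condition at that point automatically.

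#### 4.1.2 Boosting and Logistic Regression Losses

For the two standard losses, Lemma 3 gives explicit constants.

**Corollary 5** *Let $C$ be $C_e$ or $C_l$. If $p\in\{1,\infty\}$, then for all $c>0$,*
$$D(c)\le\frac{J\kappa\log(2n\kappa)}{c}.$$
*If $1<p<\infty$ and $\gamma c\ge\log2n$, then*
$$D(c)\le\frac{J\kappa}{c}\max\left\{\log3n,\ \log\frac{2n\kappa\,c^{\theta_2}}{\gamma\nu}\right\}.$$

**Proof** For $z\ge0$, both $C(z)$ and $w(z)=W(z)$ lie in $[e^{-z}/2,e^{-z}]$. Lemma 3(i) therefore gives $r\le\log(2n\kappa)$, and the first bound follows as in Theorem 2.

For the second, $C(t-g)\le ne^{-t}\le1/2<C(0)$. So $t-g>0$, and hence $g\le\log2n$. A circuit with $r>\log3n$ has $r>\max(g,1)$, and Lemma 3(ii) gives $\nu c^{-\theta_2}\le2n\kappa e^{-r}/\gamma$. ∎

## 5. Expansion of the Exponential and Logistic Paths

In this section $1<p<\infty$ and $C$ is $C_e$ or $C_l$. Write $L_0=c$ and $L_{k+1}=\log L_k$, and let $A_T$ consist of the rows of $A$ indexed by $T$. The notation $f\asymp\tilde f$ means that $f/\tilde f$ stays between two positive constants for large $c$.

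**Theorem 6** *For any separable data set, put $M=2(\operatorname{rank}A_S-\operatorname{rank}A_{S_+})$. There are vectors $z_1,\dots,z_M,z_\infty$ such that*
$$\hat\beta(c)=cu+\sum_{k=1}^Mz_kL_k+z_\infty+o(1).$$
*On nondegenerate data $M=0$. On degenerate data $M\ge2$ and $z_1\ne0$.*

**Proof** All functions of $c$ whose limits we take are definable in the real exponential field, which is o-minimal (Wilkie, 1996). We need only one consequence: every such function eventually has constant sign and has a limit in $[-\infty,\infty]$ (van den Dries, 1998, Chapter 3). This applies to their ratios as well.

Let $\Lambda_k$ be the vector space of definable functions of the form $\sum_{l=0}^kr_lL_l+O(1)$, with real constants $r_l$. We use the same symbol for vectors with such entries. An unbounded scalar member of $\Lambda_k$ is asymptotic to a nonzero multiple of some $L_l$ with $l\le k$. The following lemma, proved in Appendix A, takes the place of the linearity of orthogonal projection.

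**Lemma 7** *Let $V$ be a subspace of $\mathbb R^J$ and let $q\in\Lambda_k$. Then the point of least $l_p$ norm in $q(c)+V$ also belongs to $\Lambda_k$.*

Write $b=\hat\beta(c)$. It suffices to show $b\in\Lambda_M$. Indeed, the bounded remainder then converges, and the coefficient of $c$ is $u$ by Theorem 2(a). The assertion about degenerate data follows from Theorem 2(d), because $\rho(t)\asymp(\log t)/t$.

By (7), $\varphi(b)=\sum_if_ia_i$ with $f_i=c^{p-1}\mu_i$. The proof of Corollary 5 shows $g=O(1)$, so $\lambda\asymp e^{-\gamma c}$ and

$$\log f_i=(p-1)L_1+\gamma c-a_i'b+O(1). \tag{12}$$

Since $b/c\to u$, the $f_i$ with $i\notin S$ are exponentially small in $c$, while $\log f_i=o(c)$ for $i\in S$.

Call $T\subseteq S$ *closed* if it contains every $i\in S$ for which $a_i$ lies in the row space of $A_T$. We construct increasing closed sets $T$ such that $a_i'b\in\Lambda_k$ for all $i\in T$. By (10), we can begin with the closure of $S_+$ and $k=0$.

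Given such a $T$, let $V=\ker A_T$, and let $x$ be the point of least $l_p$ norm in $b+V$. This affine space contains a fixed linear image of $A_Tb$, so $x\in\Lambda_k$ by Lemma 7. Put
$$\zeta=b-x\in V,\qquad\Delta=\varphi(b)-\varphi(x),\qquad G=\sum_{i\notin T}f_i.$$
The vector $\varphi(x)$ is orthogonal to $V$, and so

$$\Delta'v=\sum_{i\notin T}f_i\,a_i'v\qquad(v\in V). \tag{13}$$

Each $\Delta_j$ has the sign of $\zeta_j$. If $\zeta_j\ne0$, some elementary vector $v$ of $V$ conforms to $\zeta$ and has $v_j\ne0$. For this $v$, (13) gives $|\Delta_j||v_j|\le\Delta'v\le KG\|v\|_\infty$. The ratio $\|v\|_\infty/|v_j|$ is bounded, so $\Delta=O(G)$.

If $T=S$, then $G$ is zero or exponentially small. Applying (8) to $b/c$ and $x/c$ shows that $\zeta\to0$. Hence $b\in\Lambda_k$.

If $T\ne S$, define
$$\pi_i=\lim f_i/G\ \ (i\notin T),\qquad\bar a=\sum_{i\notin T}\pi_ia_i,\qquad\omega=\lim\Delta/G.$$
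The $\pi_i$ sum to 1 and vanish outside $S$. By (13), $\omega'v=\bar a'v$ for all $v\in V$. Taking $v=\zeta$, we obtain for large $c$
$$\xi:=\bar a'\zeta=\sum_j|\omega_j||\zeta_j|.$$
Every $i$ with $\pi_i>0$ has $f_i\asymp G$. Substituting this in (12), and averaging with the weights $\pi_i$, gives

$$a_i'b=\bar a'x+\xi+O(1)\quad(\pi_i>0),\qquad\quad\xi+\log G\in\Lambda_{k+1}. \tag{14}$$

We claim that $\xi\in\Lambda_{k+2}$. This is clear if $\xi$ is bounded. Otherwise $\xi\to\infty$, and we can choose $j$ with $\omega_j\ne0$ and $|\zeta_j|\asymp\xi$. For this $j$,
$$G\asymp|\varphi(x_j+\zeta_j)-\varphi(x_j)|.$$
There are two cases.

- If $x_j=O(\xi)$, homogeneity and strict monotonicity of $\varphi$ give $G\asymp\xi^{p-1}$.
- If $|x_j|/\xi\to\infty$, then $|x_j|\asymp L_l$ for some $l\le k$, and the mean value theorem gives $G\asymp\xi L_l^{p-2}$.

In both cases (14) shows that $\xi+\eta\log\xi\in\Lambda_{k+1}$, with $\eta=p-1$ or $\eta=1$. This function is asymptotic to $\xi$, so $\xi\asymp L_l$ for some $l\le k+1$. Then $\log\xi\in\Lambda_{k+2}$, and the claim follows.

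By (14), some $i\in S\setminus T$ therefore has $a_i'b\in\Lambda_{k+2}$. Add it to $T$ and take the closure. This raises the rank of $A_T$ by one and $k$ by two. After $M/2$ steps we reach $T=S$, and so $b\in\Lambda_M$. ∎

### 5.1 The Leading Correction

The norm responds at different orders to changes in the zero and nonzero coordinates of $u$. Define
$$Q(z)=\frac{p-1}2\sum_{u_j\ne0}|u_j|^{p-2}z_j^2,\qquad P(z)=\frac1p\sum_{u_j=0}|z_j|^p.$$
Let $(E_1,E_2)$ equal $(Q,P)$ if $p>2$, $(P,Q)$ if $p<2$, and $(Q+P,0)$ if $p=2$. In the next statement, each optimization is over the solutions of the preceding one. The proof is in Appendix B.

**Proposition 8** *On degenerate data, $z_1$ is the unique outcome of these steps:*

1. *Minimize $E_1(z)$ subject to $a_i'z=0$ on $S_+$ and $a_i'z\ge\theta_1$ on $S\setminus S_+$.*
2. *Lexicographically maximize the increasingly sorted vector $(\min(a_i'z,\theta_2))_{i\in S\setminus S_+}$.*
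3. *Minimize $E_2(z)$.*

*On nondegenerate data, $z_\infty$ is the unique outcome of minimizing $\sum_{i\in S}e^{-a_i'z}$ subject to $\varphi(u)'z=0$, then minimizing $E_1$, and then minimizing $E_2$.*

## 6. Examples

In these examples $1<p<\infty$, and the loss is $C_e$ or $C_l$.

### 6.1 Logarithms of Every Depth

Let $n=J$, and let $a_i$ consist of $i$ ones followed by zeros. Then $u=(1,0,\dots,0)'$ and $\varphi(b_j)=\sum_{i\ge j}f_i$. All $b_j$ are positive, so the $f_i$ decrease with $i$ and $b_j^{p-1}\asymp f_j$. Since $f_j/f_{j-1}\asymp e^{-b_j}$,
$$b_j+(p-1)\log b_j=(p-1)\log b_{j-1}+O(1).$$
By induction, $b_j\sim(p-1)L_{j-1}$ for $2\le j\le J$. No fixed number of terms in (2) suffices for all data sets.

### 6.2 A Transition at $p=5/2$

Let $p>2$ and take the rows $(1,1,0)$, $(2,0,0)$, $(2,0,1)$ and $(3,-1,-1)$. Here $u=2^{-1/p}(1,1,0)'$, all four observations lie in $S$, and $S_+=\{1\}$. Step 1 of Proposition 8 leaves the vectors $(\frac12,-\frac12,s)'$ with $0\le s\le1$. Step 2 balances the values $1+s$ and $2-s$, truncated at $p-1$. Step 3 then gives
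$$z_1=\left(\tfrac12,\,-\tfrac12,\,\min(p-2,\tfrac12)\right)'.$$
The limiting hyper-plane is the same for all $p$, while the approach to it changes at $p=5/2$.

### 6.3 The Constant Must Depend on the Data

Take $C_e$ and the rows $(1,0)$ and $(1,\delta)$ with $0<\delta\le1$. Then $u=(1,0)'$, $\gamma=1$ and
$$(b_2/b_1)^{p-1}=\delta/(1+e^{\delta b_2}).$$
For a given $c\ge1$, choose $\delta=c^{-(p-1)/p}$. The equation gives $b_2\le c^{1-1/p}$, so $\delta b_2\le1$, and hence $D(c)\asymp c^{-1/p}$. The constant in Theorem 2 therefore cannot be bounded in terms of $p$, $n$, $J$, $\gamma$ and the largest entry of $A$ alone. In this example $\kappa\ge1/\delta$.

## 7. Summary and Future Work

For each convex loss, the worst-case speed at which the $l_p$-constrained path approaches the margin maximizer is given by one of the two functions in (3). For the exponential and logistic losses with $1<p<\infty$, the path is a finite combination of iterated logarithms, up to an error that tends to zero.

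These results concern exact solutions of (1). We have not shown that boosting iterates or mirror descent obey the same estimates. We also do not know the best dependence on $J$ and $\kappa$ in Corollary 5, or the least possible $M$ in Theorem 6.

## Appendix A. Proof of Lemma 7

Write $q=\sum_{l\le k}q_lL_l+O(1)$, and let $x$ be the point of least norm in $q+V$. Put $R_m=L_m$ for $m\le k$ and $R_{k+1}=1$. We show by induction on $m\le k+1$ that there are constant vectors $x^{(l)}\in q_l+V$ with
$$x-\sum_{l<m}x^{(l)}L_l=O(R_m).$$
The case $m=0$ follows from $\|x\|_p\le\|q\|_p$, and the case $m=k+1$ is the lemma.

Assume the statement for some $m\le k$. Let $x^{(m)}$ be the limit of the displayed difference divided by $L_m$. Then $x^{(m)}\in q_m+V$. Set
$$X=\sum_{l\le m}x^{(l)}L_l,\qquad\zeta=x-X,\qquad\xi=\|\zeta\|_\infty.$$
We have $\xi=o(L_m)$, and the distance from $\zeta$ to $V$ is $O(R_{m+1})$.

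Suppose that $\xi$ is not $O(R_{m+1})$. Then $\xi/R_{m+1}\to\infty$, so $\xi\to\infty$ and $\zeta/\xi$ tends to a nonzero $v\in V$. Since $\varphi(x)'v=0$,

$$-\sum_jv_j\varphi(X_j)=\sum_{v_j\ne0}v_j\big(\varphi(X_j+\zeta_j)-\varphi(X_j)\big). \tag{15}$$

Every term on the right is eventually positive. If $X_j$ is identically zero, the term has order $\xi^{p-1}$. Otherwise $|X_j|\asymp L_l$ for some $l\le m$, and the term has order $\xi L_l^{p-2}$. The right side has the order of its largest term.

Call $\prod_{l\le m}L_l^{n_l}$, with real exponents, a *monomial of degree* $\sum_ln_l$. The ratio of two distinct monomials tends to $0$ or $\infty$. We claim that the left side of (15) has the order of a monomial of degree $p-1$.

Put $\tau_l=L_l/L_{l-1}$ for $1\le l\le m$. All of these tend to zero. If $|X_j|\asymp L_l$, the binomial series expresses $\varphi(X_j)$ as $L_0^{p-1}(\tau_1\cdots\tau_l)^{p-1}$ times a power series in $\tau$ that converges absolutely near zero. After collecting like terms, the left side of (15) becomes
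$$L_0^{p-1}\sum_{a\in\mathcal E}r_a\tau^a,\qquad r_a\ne0,$$
where $\mathcal E$ lies in finitely many translates of $\mathbb N^m$. The set $\mathcal E$ is nonempty because the right side of (15) is positive.

Every subset of $\mathbb N^m$ has finitely many minimal elements (Dickson's lemma), so there is a finite $\mathcal E_0\subseteq\mathcal E$ with $\mathcal E\subseteq\mathcal E_0+\mathbb N^m$. Absolute convergence lets us regroup the series as $\sum_{a\in\mathcal E_0}(r_a+o(1))\tau^a$. One of these finitely many terms dominates. Each $\tau^a$ has degree zero, which proves the claim.

Comparing the two sides of (15), we find that $\xi\asymp\prod_{l\le m}L_l^{n_l}$ with $\sum_ln_l=1$. However, $\xi\to\infty$ and $\xi=o(L_m)$ force $n_0=\dots=n_{m-1}=0$ and $0<n_m<1$. This contradiction completes the induction. ∎

## Appendix B. Proof of Proposition 8

Let $V=\ker A_{S_+}$, $S_0=S\setminus S_+$ and $d=\hat\beta(c)-cu$. On degenerate data put $z=z_1$ and $\tau=(\log c)/c$. On nondegenerate data put $z=z_\infty$ and $\tau=1/c$. In both cases $d/c=\tau(z+o(1))$.

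For fixed $v\in V$, (5) and (7) give, for some $\delta>0$,

$$(\varphi(u+d/c)-\varphi(u))'v=\sum_{i\in S_0}\mu_i\,a_i'v+O(e^{-\delta c}). \tag{16}$$

The left side equals $\tau^{\theta_1}(\nabla E_1(z)'v+o(1))$. Let $V_1$ consist of those $v\in V$ that vanish on the coordinates appearing in $E_1$. For $v\in V_1$, the left side equals $\tau^{\theta_2}(\nabla E_2(z)'v+o(1))$. Each of $E_1$ and $E_2$ is strictly convex in its own coordinates, and together they involve all coordinates.

### B.1 Degenerate Data

By (10), $z\in V$. By (12), $\mu_i=c^{-a_i'z+o(1)}$ for $i\in S_0$. The vector $v$ in (6) belongs to $V$, because $\sum_i\alpha_ia_i'v=0$ and all the terms are nonnegative. Using it in (16) shows $\mu_{i_0}=O(\tau^{\theta_1})$, and so $a_{i_0}'z\ge\theta_1$. This holds for each $i_0\in S_0$, so $z$ is feasible in step 1.

*Step 1.* Let $\tilde z$ be feasible and put $v=\tilde z-z$. In (16), terms with $a_i'z=\theta_1$ are nonnegative, and the others are $o(\tau^{\theta_1})$. Hence $\nabla E_1(z)'v\ge0$, so $z$ solves step 1.

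*Step 2.* Let $\tilde z$ solve step 1. By strict convexity, $v=\tilde z-z\in V_1$. Put $I=\{i\in S_0:a_i'z<\theta_2\}$.

Suppose that $a_i'v\ne0$ for some $i\in I$, and let $s$ be the least value of $a_i'z$ among such indices. If all of them that attain $s$ had $a_i'v>0$, the right side of (16) would be $c^{-s+o(1)}$. This is impossible, since the left side is $O(\tau^{\theta_2})$. So $\tilde z$ retains every value $a_i'z$ below $s$ and acquires a further value below $s$. It is therefore strictly worse than $z$ in step 2.

If instead $a_i'v=0$ on $I$, the truncated vector of $\tilde z$ is entrywise at most that of $z$. Thus $z$ solves step 2. The solutions of step 2 are exactly those solutions of step 1 that satisfy $a_i'\tilde z=a_i'z$ on $I$ and $a_i'\tilde z\ge\theta_2$ on $S_0\setminus I$.

*Step 3.* For such a $\tilde z$, every term on the right of (16) is nonnegative or $o(\tau^{\theta_2})$. Hence $\nabla E_2(z)'(\tilde z-z)\ge0$. Strict convexity makes $z$ the unique solution.

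### B.2 Nondegenerate Data

Since $\|u+d/c\|_p=1$ and $d\to z$, differentiability of the norm gives $\varphi(u)'z=0$. Passing to the limit in (7) shows that $\sum_{i\in S}e^{-a_i'z}a_i$ is a multiple of $\varphi(u)$. So $z$ solves the first minimization. By strict convexity of the exponential, its solution set is $z+V$.

Here $S_0$ is empty, so (16) shows that $\nabla E_1(z)$ is orthogonal to $V$ and that $\nabla E_2(z)$ is orthogonal to $V_1$. The minimizers of $E_1$ on $z+V$ therefore form the set $z+V_1$, and $z$ is the unique minimizer of $E_2$ on that set. ∎
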